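\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{A square-root lower bound and a gap theorem\\
for couplings of sparse block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
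\maketitle

\begin{abstract}
Below its detection threshold, the sparse planted bisection model can be coupled to an Erd\H{o}s--R\'enyi graph with $O(\sqrt n)$ expected edge edits, by a theorem of Hirst. We ask how far this bound extends and whether it can be lowered. For every block model with finitely many blocks, positive connection rates and equal expected degrees, we prove that the optimal cost is either $O(\sqrt n\log^2 n)$ or $\Theta(n)$. The first case includes the threshold degree itself. Whenever that threshold lies strictly below the Kesten--Stigum bound, as it does for an explicit model with five blocks, the cost at the threshold is $\Omega(\sqrt n)$. So $1/2$ is exactly the largest exponent of a sublinear coupling cost in this class. The proofs rest on finite-size estimates for the relative entropy that need no convexity assumption on the model.
\end{abstract}

\section{Introduction}
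A limit theory for graphs with $\Theta(n)$ edges has to decide when two limit objects describe the same graphs. The natural candidates for such objects are kernels, that is, symmetric measurable functions $\kappa:[0,1]^2\to[0,\infty)$. The random graph $G(n,\kappa)$ gives its vertices independent uniform types $x_v$ and joins $u$ to $v$ with probability $\min\{1,\kappa(x_u,x_v)/n\}$. Samples are compared in the edit distance
\[ \mathrm d_1(G,H)=\min_{G'\cong G}|E(G')\triangle E(H)|. \]
Bollob\'as and Riordan \cite{BR11} call two kernels \emph{essentially equivalent} if their samples can be coupled at expected distance $o(n)$. They observed that very different kernels can be essentially equivalent, and asked which pairs are.

Hirst \cite{Hir19} studied the kernel with two equal blocks and values $c\pm\delta$. Using the contiguity theorem of \cite{MNS15}, he proved that for $\delta<\sqrt c$ it can be coupled to $G(n,c/n)$ at cost $O(\sqrt n)$, far less than the definition asks for. His lower bound is of size $n^{o(1)}$, and he suggested that $\sqrt n$ is the true order. For $\delta>\sqrt c$ the cost is linear, by the robust test of \cite{BMR21}. This raises two questions about general block models. Does a cost of $o(n)$ always improve to roughly $\sqrt n$? And does any essentially equivalent model need $\sqrt n$ edits?

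We answer both questions in the following setting. Fix block sizes $p_1,\dots,p_q>0$ with sum $1$, and a nonconstant symmetric matrix $k$ such that
\begin{equation}\label{eq:ass}
k(x,y)>0\quad\text{and}\quad\sum_{y'}p_{y'}k(x,y')=1\qquad\text{for all }x,y\in[q].
\end{equation}
Let $\P=G(n,ck)$ be the corresponding block model of average degree $c$, let $\Q=G(n,c/n)$, and let
\[ W_n(c)=\min\E\,\mathrm d_1(G,H), \]
the minimum being over couplings of $G\sim\P$ and $H\sim\Q$. The stochastic matrix $(k(x,y)p_y)$ has the simple eigenvalue $1$. Write $\lambda$ for the largest modulus of its other eigenvalues, so that the Kesten--Stigum bound is $c=\lambda^{-2}$.

Much is known away from the detection threshold. For symmetric disassortative models the threshold was located in \cite{CKPZ18}, and contiguity below it was proved in \cite{CEJKK18}. Mossel, Sly and Sohn \cite{MSS24} treat all symmetric models, with extensions to nonsymmetric ones. They prove contiguity strictly below the threshold, and exponentially accurate detection along a subsequence strictly above it. Hirst's argument turns contiguity into a cost of $O(\sqrt n)$. At the threshold, however, these results give only $o(n)$, and so they leave room for any intermediate rate. Our first theorem removes that room, up to logarithms.

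\begin{thm}\label{thm:ub}
Assume \eqref{eq:ass}. There is $c^*=c^*(p,k)\in(0,\infty)$ such that, for fixed $c>0$,
\[ W_n(c)=\begin{cases}O(\sqrt n)&\text{if }c<c^*,\\ O(\sqrt n\log^2n)&\text{if }c=c^*,\\ \Theta(n)&\text{if }c>c^*.\end{cases} \]
\end{thm}

Our second theorem shows that a sublinear cost need not be $o(\sqrt n)$.

\begin{thm}\label{thm:lb}
Assume \eqref{eq:ass} and $c^*\lambda^2<1$. Then $W_n(c^*)=\Omega(\sqrt n)$. More precisely, there is a constant $C$ such that for all large $n$ and all $c\in[c^*,2c^*]$,
\[ C^{-1}\big(\sqrt n+(c-c^*)n\big)\le W_n(c)\le C\big(\sqrt n\log^2n+(c-c^*)n\big). \]
The hypotheses hold, for example, for five equal blocks with $k=1/100$ on the diagonal and $k=499/400$ elsewhere.
\end{thm}

That detection thresholds can lie below the Kesten--Stigum bound, for assortative as well as disassortative models, is due to \cite{AS18,BMNN16}.

Both theorems come from comparing the relative entropy of the two models with the Bethe prediction of \cite{DKMZ11}. The leading order of this entropy was found in \cite{CKPZ18} under a convexity assumption; see \cite{DM24} for work on the nonconvex case. Our concern is the error term, which has to be of order about $\sqrt n$, and much smaller below $c^*$.

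Several ingredients are borrowed. Trading edges for side information is the interpolation method, as in \cite{CKPZ18,BM19}. Probing a posterior with random extra observations goes back to \cite{Mon08}. Lemmas \ref{lem:pos} and \ref{lem:ascent} have analogues for binary symmetric channels in coding theory \cite{KYMP14}. The main new step is to treat the whole $n$-vertex graph as one site of a Bethe functional and to interpolate along its best fixed point. Being the best fixed point limits the response to extra information, and this in turn limits the fluctuations.

\section{Preliminaries}
Fix $0<t_0<t_1$. All average degrees below are at most $t_1$, and $n$ is large. The constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $p,k,t_0,t_1$. Put
\[ \Lambda(x)=x\log x-x+1, \]
so that $\Lambda(x)\asymp(x-1)^2$ for $\min k\le x\le\max k$.

\subsection{Optimal transport}
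We work with Poisson observations; see \cite{LP17} for the Mecke equation and the Poisson Poincar\'e inequality. Let $\tau_1,\dots,\tau_n$ be independent types with law $p$. Let $(Z,dz)$ be a finite measure space of possible observations, each with a likelihood $L_z=L_z(\tau)\in[\min k,\max k]$. Given the types, we observe a Poisson process $\omega$ of intensity $L_z\,dz$. Its density with respect to the Poisson process of intensity $dz$ is
\[ \Lc(\omega)=\E_\tau\Big[e^{-\int(L_z-1)dz}\prod_{z\in\omega}L_z\Big]. \]
Write $\av{\cdot}$ and $\cov$ for posterior mean and covariance given $\omega$. Adding a point $z$ to $\omega$ multiplies $\Lc$ by $\av{L_z}$ and changes posterior means to
\begin{equation}\label{eq:add}
\av X^z=\av X+\cov(X,L_z)/\av{L_z}.
\end{equation}
If the measure $dz$ moves along a segment with signed velocity $\sigma$, then
\begin{equation}\label{eq:der}
(\E\log\Lc)'=\int\E\,\Lambda(\av{L_z})\,\sigma(dz).
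\end{equation}
To see this, write $\E\log\Lc$ as the mean of $\Lc\log\Lc$ under the reference process and differentiate the Poisson series. The integrand is
\[ \Lc\av{L_z}\log(\Lc\av{L_z})-\Lc\log\Lc-\Lc(\av{L_z}-1)(1+\log\Lc)=\Lc\,\Lambda(\av{L_z}). \]

The \emph{multigraph of degree $a$} is the case $Z=[n]^2$, with mass $a/2n$ on each pair and $L_{(u,v)}=k_{uv}:=k(\tau_u,\tau_v)$. Let $K_n(a)=\E\log\Lc$ be its relative entropy. Free vertices $u,v$ inside an expectation are always independent and uniform. Thus $K_n'(a)=\frac n2\E\Lambda(\av{k_{uv}})$, which lies between $0$ and $Cn$.

The next bounds combine weak duality, as used in \cite{Hir19}, with Marton's sequential coupling \cite{Mar86}.

\begin{prop}\label{prop:ot}
We have $K_n(c)\lesssim 1+W_n(c)$ and
\[ W_n(c)\lesssim1+\int_0^c\sqrt{nK_n'(a)}\,da. \]
\end{prop}

\begin{proof}
After forgetting orientations, the multigraph of degree $c$ and its reference process can be coupled to $\P$ and $\Q$, pair by pair, with $O(1)$ expected edits. The function $\log\Lc$ is invariant under relabelling and changes by $O(1)$ per edit. Its mean is $K_n(c)$ under the planted law and at most $0$ under the reference law. This proves the first bound.

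For the second, let the edges arrive as $a$ runs from $0$ to $c$. In its own filtration the planted process has intensity $\av{k_{uv}}/2n$ on $(u,v)$, while the reference process has intensity $1/2n$. Construct both by thinning one Poisson process. The expected number of edges accepted by exactly one of them is $\frac n2\int_0^c\E|\av{k_{uv}}-1|\,da$. Now apply Cauchy--Schwarz.
\end{proof}

In every scheme that we use, an observation involves at most two vertices, and the set $Z_v$ of observations involving $v$ has measure $O(1)$. We then have the following refinement of the variance bound in \cite{Hir19}. Write $D_zF(\omega)=F(\omega+z)-F(\omega)$.

\begin{lem}\label{lem:poin}
For square integrable $F=F(\omega)$, we have $\var F\lesssim\int\E(D_zF)^2\,dz$.
\end{lem}

\begin{proof}
The Poisson Poincar\'e inequality gives this bound for $\E\var(F\mid\tau)$. Let $\tau'$ differ from $\tau$ only at $v$. The density $\varrho$ of $\law(\omega\mid\tau')$ with respect to $\law(\omega\mid\tau)$ depends only on the points in $Z_v$, and has bounded variance. Condition on the points outside $Z_v$, and apply Cauchy--Schwarz and the Poisson Poincar\'e inequality on $Z_v$. We get
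\[ \big(\E[F\mid\tau']-\E[F\mid\tau]\big)^2=\E[(\varrho-1)F\mid\tau]^2\lesssim\int_{Z_v}\E[(D_zF)^2\mid\tau]\,dz. \]
The Efron--Stein inequality now bounds $\var\E[F\mid\tau]$.
\end{proof}

\subsection{Stochastic block models}
Write $k(x,y)=1+\sum_{i=1}^d\lambda_ie_i(x)e_i(y)$, where $\lambda_i\ne0$ and the $e_i$ are centred and orthonormal in $L^2(p)$. From now on we identify a type $x$ with the vector $(e_i(x))_i\in\R^d$. The law $\nu$ of a type then has mean $0$ and covariance $I$. With $J=\operatorname{diag}(\lambda_i)$, extend $k$ to the convex hull $\Mc$ of the types by
\[ k(m,l)=1+m^TJl. \]
Its values still lie in $[\min k,\max k]$.

A \emph{field} is a finite measure $\mu$ on $\Mc$ with $\int l\,\mu(dl)=0$. All our fields have mass $O(1)$. Let $\Pc$ be the weakly compact set of fields of mass one. In the scheme $(a,\mu)$ we observe the multigraph of degree $a$ and, at each vertex $v$, \emph{marks} $l\in\Mc$ with intensity $k(\tau_v,l)\mu(dl)$. Put $m_v=\av{\tau_v}$ and define
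\[ \Phi(a,\mu)=\tfrac1n\E\log\Lc,\qquad\Psi(a,\mu)=\law(m_v)\in\Pc, \]
\[ B(\mu,\mu')=\iint\Lambda(k(m,l))\,\mu(dm)\,\mu'(dl). \]
The Poisson series shows that $\Phi$ and $\Psi$ are continuous for the weak topology. By \eqref{eq:der},
\begin{equation}\label{eq:dphi}
\partial_a\Phi=\tfrac12\E\Lambda(\av{k_{uv}}),\qquad\frac{d}{d\theta}\Phi(a,\mu+\theta\sigma)=B\big(\Psi(a,\mu+\theta\sigma),\sigma\big).
\end{equation}

Write $\mu\preceq\mu'$ if $\int\phi\,d\mu\le\int\phi\,d\mu'$ for every continuous convex $\phi$ with $\phi(0)=0$. Adding a field moves up in this order. Marks at $0$ have no effect, so we may pad $\mu\preceq\mu'$ to equal mass. Strassen's theorem \cite{Str65} then couples them by a pair $(l,l')$ with $\E[l'\mid l]=l$. Replacing each $\mu'$-mark $l'$ by a sample of $l$ given $l'$ produces exactly the $\mu$-marks, because $k$ is affine in each variable. Likewise, thinning the edges lowers $a$. By Jensen's inequality, \emph{$\Psi$ is increasing in both arguments}.

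An \emph{increment} is a signed measure $V=\law(m')-\law(m)$ on $\Mc$, where $\E[m'\mid m]=m$. Its size is
\[ |V|=\int|l|^2\,V(dl)=\E|m'-m|^2. \]
The function $m\mapsto\int\Lambda(k(m,y))\nu(dy)$ has Hessian comparable to $I$, so
\begin{equation}\label{eq:nu}
B(\nu,V)\asymp|V|.
\end{equation}

The form $B$ need not be positive semidefinite, but it is nonnegative on increments. To state this, set $m_0=m_0'=\lambda_0=1$ and, with indices $0\le i<j\le d$, let
\[ w(m,m')=(m_im_j'-m_jm_i')_{i<j},\qquad A=\operatorname{diag}(\lambda_i\lambda_j)_{i<j}. \]
The matrix $A$ is invertible, $|w(m,m')|\asymp|m'-m|$, and $w(Jm,Jm')=Aw(m,m')$. We call $\Gamma=\E\,ww^T$ the \emph{matrix} of the pair $(m,m')$. Note that $\tr\Gamma\asymp|V|$.

\begin{lem}\label{lem:pos}
If the increments $V,V'$ are represented by pairs with matrices $\Gamma,\Gamma'$, then $B(V,V')\asymp\tr(A\Gamma A\Gamma')\ge0$.
\end{lem}

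\begin{proof}
Take the pairs $(m,m')$ and $(l,l')$ independent, and put
\[ F(x,y)=k\big(m+x(m'-m),\,l+y(l'-l)\big). \]
Apply Taylor's formula in each variable. The first-order terms have mean zero, so
\[ B(V,V')=\E\int_0^1\!\!\int_0^1(1-x)(1-y)\,\partial_x^2\partial_y^2\Lambda(F)\,dx\,dy. \]
Since $F$ is affine in each variable, $\partial_x^2\partial_y^2\Lambda(F)=2(FF_{xy}-F_xF_y)^2/F^3$, and
\[ FF_{xy}-F_xF_y=k(m,l)k(m',l')-k(m,l')k(m',l). \]
By Cauchy--Binet this equals $w(m,m')^TAw(l,l')$. Finally, $F\asymp1$.
\end{proof}

A nonzero increment can have $B(V,V)=0$. The leaves of the graph rule this out, up to a small error, for differences of fixed points.

\begin{lem}\label{lem:leaf}
Let $t_0/2\le a+b\le t_1$, and let $\pi\preceq\pi'$ in $\Pc$ with $\pi'=\Psi(a,\mu'+b\pi')$. Suppose either that $\pi=\delta_0$, or that $\pi=\Psi(a,\mu+b\pi)$ where $\mu$ and $\mu'-\mu$ are fields. Then $V=\pi'-\pi$ satisfies
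\[ |V|\lesssim B(V,V)^{1/2}+1/n. \]
\end{lem}

\begin{proof}
Represent $V$ by a pair $(l,l')$ with marginals $\pi,\pi'$ and matrix $\Gamma_0$. Realize the field $b\pi'$ by double marks $(l,l')$ with likelihood $k(\tau_v,l')$. One observer sees everything and has posterior means $m_v'$. A second sees only the edges, the $\mu$-marks and the coordinates $l$, and has posterior means $m_v$. (If $\pi=\delta_0$, the second sees nothing.) Then $(m_v,m_v')$ also represents $V$. Call its matrix $\Gamma_1$, and put $\Gamma=a\Gamma_1+b\Gamma_0$.

Call $v$ isolated if no observation involves it, and let $\bar\tau=\frac1n\sum_u\tau_u$. Since fields are centred, the type of an isolated vertex enters the likelihood only through the factor $\exp(-\frac{an}2\bar\tau^TJ\bar\tau)$. Given the other types, its posterior law is therefore within $O(|\bar\tau|+1/n)$ of $\nu$. Now add one observation at an isolated vertex $v$. By \eqref{eq:add}, the pair $(m_v,m_v')$ becomes
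\[ (Jm_u,Jm_u')+O(\zeta)\qquad\text{or}\qquad(Jl,Jl')+O(\zeta), \]
according as we add an edge $(u,v)$ with $u\ne v$ or a double mark $(l,l')$. Here $\zeta$ is $1/n$ plus the two posterior means of $|\bar\tau|$, so $\E\zeta^2\lesssim1/n$.

Let $e$ be a unit vector and let $N$ count the isolated vertices. Restrict the expectation defining $\Gamma_1$ to the event that $v$ has exactly one observation. The Mecke equation, averaged over $v$, gives
\[ e^T\Gamma_1e\ge\frac1C\,\E\Big[\frac Nn\Big(\frac an\sum_u\big(e^TAw(m_u,m_u')\big)^2+b\,e^TA\Gamma_0Ae\Big)\Big]-\frac Cn. \]
We have $\E N\asymp n$, and $\var N\lesssim n$ by Lemma \ref{lem:poin}. So $N\ge\E N/2$ outside an event of probability $O(1/n)$, and
\[ e^T\Gamma_1e\ge C^{-1}e^TA\Gamma Ae-C/n. \]
The matrix $A\Gamma A$ is positive semidefinite with trace comparable to $|V|$. Lemma \ref{lem:pos}, applied to $(\Gamma_0,\Gamma_1)$ and to $(\Gamma_1,\Gamma_1)$, yields
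\[ B(V,V)\gtrsim\tr(A\Gamma A\Gamma_1)\ge C^{-1}|V|^2-C|V|/n.\qedhere \]
\end{proof}

\section{Proofs}
We shall construct a function $g(a,s)$ that equals $K_n(a)/n$ when $s=0$ and does not depend on $n$ when $a=0$. Most of the work goes into showing that its two partial derivatives nearly agree. Both theorems then follow by integration and Proposition \ref{prop:ot}. We begin with an ascent property.

\begin{lem}\label{lem:ascent}
Fix $a,b\ge0$ and a field $\mu$. For $\rho\in\Pc$ put
\[ T\rho=\Psi(a,\mu+b\rho),\qquad\Bc(\rho)=\Phi(a,\mu+b\rho)-\tfrac b2B(\rho,\rho). \]
If $\rho$ is comparable with $T\rho$, then $T^j\rho$ converges to a fixed point $\rho_\infty$ of $T$ with $\Bc(\rho_\infty)\ge\Bc(\rho)$.
\end{lem}

\begin{proof}
Suppose $\rho\preceq T\rho$, and let $\rho_\theta=(1-\theta)\rho+\theta T\rho$. Then $T\rho_\theta\succeq T\rho\succeq\rho_\theta$. By \eqref{eq:dphi} and Lemma \ref{lem:pos},
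\[ \frac d{d\theta}\Bc(\rho_\theta)=b\,B(T\rho_\theta-\rho_\theta,\,T\rho-\rho)\ge0. \]
If $\rho\succeq T\rho$, both arguments change sign and the conclusion is the same. The iterates are monotone, so they converge weakly, because differences of convex functions are dense in $C(\Mc)$. Continuity finishes the proof.
\end{proof}

Define
\[ g(a,s)=\max\Big\{\Phi(a,s\pi)-\frac s2B(\pi,\pi):\ \pi\in\Pc,\ \pi=\Psi(a,s\pi)\Big\}. \]
The set of fixed points is compact, and iterating from $\delta_0$ shows that it is nonempty. We have $g(a,0)=K_n(a)/n$. When $a=0$ the vertices are independent, so
\[ f(s):=g(0,s) \]
does not depend on $n$. The fixed point $\delta_0$ shows that $f\ge0$.

We shall use the following \emph{envelope argument} twice. Let $\pi$ be a maximizer at $(a,s)$, and change just one of the two parameters. By monotonicity, $\pi$ is comparable with its image under the new map. By Lemma \ref{lem:ascent}, the new maximum is at least the new value of the functional at $\pi$. Hence $g$ is Lipschitz, uniformly in $n$, and wherever a partial derivative exists it can be computed with any maximizer $\pi$ held fixed:
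\begin{equation}\label{eq:dg}
\partial_ag=\tfrac12\E\Lambda(\av{k_{uv}}),\qquad\partial_sg=\tfrac12B(\pi,\pi).
\end{equation}
The posterior here is that of the scheme $(a,s\pi)$. Both derivatives are nonnegative.

Below we integrate almost everywhere inequalities for the gradient of a Lipschitz function along curves. This is valid for almost every translate of the curve by Fubini's theorem, and the resulting bound passes to the curve itself by continuity.

\begin{prop}\label{prop:main}
Let $g$ be differentiable at $(a,s)$, where $a,s>0$ and $t_0\le a+s\le t_1$. Put $M=(\partial_ag+\partial_sg)^{1/2}$ and $\eta=1/(s\sqrt n)$. Then
\begin{align}
|\partial_ag-\partial_sg|&\lesssim M\eta,\label{eq:main1}\\
\partial_sg-\partial_ag&\lesssim\eta^{7/6}+(ns)^{-1/2}.\label{eq:main2}
\end{align}
\end{prop}

The proof takes three lemmas. Fix such a point $(a,s)$ and a maximizer $\pi$. Starting from the scheme $(a,s\pi)$, let further marks, called \emph{probes}, arrive at each vertex $v$ with intensity $k(\tau_v,y)\nu(dy)\,dh$. At time $h$ we have the scheme $(a,s\pi+h\nu)$. Denote its $\sigma$-field by $\Fc_h$, its posterior by $\av\cdot_h$ and its posterior means by $m_v^h$. Put
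\[ R_h=\frac1n\sum_v|m_v^h|^2,\qquad r_h=\E R_h,\qquad\gamma_h=\E|\cov_h(\tau_u,\tau_v)|^2, \]
with the Frobenius norm in the last expression. Note that $\law(m_v^0)=\pi$. The first lemma is where maximality is used.

\begin{lem}\label{lem:stiff}
For $1/n\le h\le1$ we have $r_h-r_0\lesssim h/s$.
\end{lem}

\begin{proof}
For $s/2\le b\le s$ and $0\le h\le3$, consider the map
\[ \rho\mapsto\Psi\big(a,(s-b)\pi+b\rho+h\nu\big). \]
It preserves the set $\{\rho\succeq\pi\}$. Let $G(b,h)$ be the maximum, over its fixed points in that set, of
\[ \Phi\big(a,(s-b)\pi+b\rho+h\nu\big)-\Phi(a,s\pi)-\tfrac b2\big(B(\rho,\rho)-B(\pi,\pi)\big)-hB(\nu,\pi). \]
For $\rho\succeq\pi$ the field increases with $b$ and with $h$, so the envelope argument applies. If $\rho$ is a maximizer and $V=\rho-\pi$, then almost everywhere
\[ \partial_bG=\tfrac12B(V,V),\qquad\partial_hG=B(\nu,V). \]
By \eqref{eq:nu} and Lemma \ref{lem:leaf}, $\partial_hG\lesssim\sqrt{\partial_bG}+1/n$. So for $1/n\le H\le2$,
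\[ \partial_bG-\frac{2H}s\,\partial_hG\ge-C\Big(\frac{H^2}{s^2}+\frac H{sn}\Big)\ge-C\frac{H^2}{s^2}. \]
The choice of $\pi$ means that $G(s,0)=0$. Integrating along the segment from $(s/2,H)$ to $(s,0)$ gives $G(s/2,H)\lesssim H^2/s$.

On the other hand, apply Lemma \ref{lem:ascent} starting from $\rho=\pi$, and then \eqref{eq:dphi} and \eqref{eq:nu}. This gives
\[ G(s/2,H)\ge\Phi(a,s\pi+H\nu)-\Phi(a,s\pi)-HB(\nu,\pi)\asymp\int_0^H(r_{h'}-r_0)\,dh'. \]
Take $H=2h$ and use that $r$ is nondecreasing.
\end{proof}

Probes arrive at total rate $n$ whatever the types are, so the posterior is constant between arrivals. Let $X$ be a function of the types. By \eqref{eq:add}, a probe $y$ at $v$ changes $\av X_h$ by $y^TJ\cov_h(\tau_v,X)/k(m_v^h,y)$. The predictable quadratic variation of the martingale $\av X_h$ therefore grows at a rate comparable to
\begin{equation}\label{eq:qv}
\sum_v|\cov_h(\tau_v,X)|^2.
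\end{equation}
In particular $r_h'\asymp n\gamma_h$. With probability $1/e$, independently of $\Fc_0$, no probe arrives by time $1/n$. So $\gamma_h\ge\gamma_0/e$ for $h\le1/n$, and Lemma \ref{lem:stiff} gives
\begin{equation}\label{eq:gamma}
\gamma_0\lesssim\frac1{ns}.
\end{equation}

We next study the empirical measure $\rho_h=\frac1n\sum_v\delta_{m_v^h}$. A \emph{test function} is a smooth $\phi$ on $\Mc$ with $\phi(0)=0$, $\nabla\phi(0)=0$ and Hessian of operator norm at most $1$. Define
\[ \Ec_H=\E\big(\av{k_{uv}}_H-\av{k_{uv}}_0\big)^2+r_0(r_H-r_0)+Hr_H, \]
which is nondecreasing in $H$.

\begin{lem}\label{lem:var}
For every test function $\phi$ and every $H\le1$,
\[ \var\Big(\int_0^H\!\!\int\phi\,d\rho_h\,dh\Big)\lesssim\frac{\Ec_H}n. \]
\end{lem}

\begin{proof}
We replace the integral by the total score earned in predicting the probes under a proper scoring rule. One extra observation affects the drift of such a score only to second order. Put
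\[ \psi(m,y)=\phi(m)+\nabla\phi(m)\cdot(J^{-1}y-m). \]
This is Lipschitz in $m$, vanishes at $m=0$, and satisfies
\begin{equation}\label{eq:proper}
\int\psi(m,y)\,k(m',y)\,\nu(dy)=\phi(m)+\nabla\phi(m)\cdot(m'-m).
\end{equation}
Let $S$ be the sum of $\psi(m_v^{h-},y)$ over all probes $(v,y,h)$ with $h\le H$. In the filtration $(\Fc_h)$, probes have intensity $k(m_v^{h-},y)\nu(dy)\,dh$. By \eqref{eq:proper}, the compensator of $S$ is $n\int_0^H\!\int\phi\,d\rho_h\,dh$, and $S$ differs from it by a martingale with second moment $O(nHr_H)$. It is thus enough to show that $\var S\lesssim n\Ec_H$.

We use Lemma \ref{lem:poin}. Let $z$ be a possible edge, mark or probe, and let $m_v^{z,h}=\av{\tau_v}_h^z$ as in \eqref{eq:add}. Put
\[ \Theta_z=\int_0^H\sum_v|m_v^{z,h}-m_v^h|^2\,dh. \]
By \eqref{eq:add} and \eqref{eq:qv}, the integrand is comparable to the rate of predictable quadratic variation of the bounded martingale $\av{L_z}_h$. Hence the part of $\Theta_z$ after time $h$ has conditional mean $O(1)$ given $\Fc_h$. Expanding the square of the integral, we get
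\begin{equation}\label{eq:theta}
\E\Theta_z^2\lesssim\E\Theta_z\lesssim\E\big(\av{L_z}_H-\av{L_z}_0\big)^2.
\end{equation}

If $z$ is a probe, its own score contributes $O(nHr_H)$ to $\int\E(D_zS)^2dz$. The rest of $D_zS$ is
\[ S_z=\sum\big(\psi(m_v^{z,h-},y)-\psi(m_v^{h-},y)\big), \]
summed over the probes that arrive after $z$. Tilt the joint law of types and observations by $L_z/\E L_z$, a density bounded above and below. Under the tilted law the posterior means are $m_v^{z,h}$, so probes have intensity $k(m_v^{z,h-},y)\nu(dy)\,dh$. By \eqref{eq:proper} and Taylor's formula, the compensator of $S_z$ is then at most $\Theta_z$ in absolute value. The martingale part has predictable quadratic variation $O(\Theta_z)$. Undoing the tilt gives $\E S_z^2\lesssim\E\Theta_z+\E\Theta_z^2$.

It remains to integrate the right side of \eqref{eq:theta} over $z$. Edges, marks and probes contribute at most $Cn$ times the first, second and third term of $\Ec_H$, respectively.
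\end{proof}

\begin{lem}\label{lem:boot}
There is a constant $C_0\ge1$ such that, with $H_0=C_0/\sqrt n$,
\[ \Ec_H\lesssim\beta_H:=\Big(r_0+\frac Hs\Big)\frac Hs\qquad\text{for }H_0\le H\le1. \]
\end{lem}

\begin{proof}
This is trivial for $H\ge1/4$, so let $n^{-1/2}\le H\le1/4$. By Lemma \ref{lem:stiff}, the last two terms of $\Ec_H$ are $O(\beta_H)$. The same lemma and $r_h'\asymp n\gamma_h$ provide $h\in[H,2H]$ with $\gamma_h\lesssim1/(ns)\lesssim\beta_H$. Put
\[ R=R_0+R_h,\qquad\Delta=\frac1n\sum_v|m_v^h-m_v^0|^2\le2R. \]
Since $\av{k_{uv}}_0$ is the best $\Fc_0$-measurable predictor of $\av{k_{uv}}_h$, the first term of $\Ec_H$ is at most
\[ \E\big(\av{k_{uv}}_h-k(m_u^0,m_v^0)\big)^2\lesssim\gamma_h+\E[R\Delta]. \]
Let $\bar R$ be the average of $R_{h'}$ over $h'\in[2H,4H]$, and let $\theta=\E\bar R\le r_{4H}$. We have
\[ R\Delta\le4\theta\Delta+2R(R-4\theta)_+\le4\theta\Delta+2(R-2\theta)_+^2. \]
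Lemma \ref{lem:stiff} gives $\theta\,\E\Delta\lesssim\beta_H$. As $(R_{h'})$ is a submartingale, $R_h\le\E[\bar R\mid\Fc_h]$ and $R_0\le\E[\bar R\mid\Fc_0]$. So $\E(R-2\theta)_+^2\le4\var\bar R$. Lemma \ref{lem:var} with $\phi(m)=|m|^2/2$ now shows that
\[ \Ec_H\le C\beta_H+\frac C{nH^2}\,\Ec_{4H}. \]
Since $\beta_{4H}\le16\beta_H$, the finite number $X=\sup_{H_0\le H\le1}\Ec_H/\beta_H$ satisfies $X\le C+16CX/C_0^2$. Choose $C_0^2\ge32C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $\rho=\rho_0$, so that $\E\rho=\pi$ and
\[ \E\Lambda\big(k(m_u^0,m_v^0)\big)=\E B(\rho,\rho)=B(\pi,\pi)+\E B(\rho-\pi,\rho-\pi). \]
On the range of $k$ we have $|\Lambda(x)-\Lambda(y)|\lesssim|x-y|\,|x-1|+|x-y|^2$. So \eqref{eq:dg}, \eqref{eq:gamma} and Cauchy--Schwarz give
\begin{equation}\label{eq:split}
2(\partial_ag-\partial_sg)=\E B(\rho-\pi,\rho-\pi)+O\Big(\frac M{\sqrt{ns}}+\frac1{ns}\Big).
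\end{equation}

For a random signed measure $\sigma$, let $\|\sigma\|^2=\sup_\phi\E(\int\phi\,d\sigma)^2$, the supremum being over test functions. We claim that
\begin{equation}\label{eq:bil}
|\E B(\sigma,\sigma')|\lesssim\|\sigma\|\,\|\sigma'\|.
\end{equation}
Extend $\Lambda(k(m,l))$ from a neighbourhood of $\Mc^2$ to a smooth periodic function, and expand it in a real Fourier series. In each variable, subtract from every term its first-order Taylor polynomial at $0$. The sum does not change on $\Mc^2$, because $\Lambda(1)=\Lambda'(1)=0$. We obtain $\Lambda(k(m,l))=\sum_j\alpha_j\phi_j(m)\tilde\phi_j(l)$ with test functions $\phi_j,\tilde\phi_j$ and $\sum_j|\alpha_j|<\infty$. This proves \eqref{eq:bil}.

For $H_0\le H\le1$ put
\[ \hat\rho=\E\Big[\frac1H\int_0^H\rho_h\,dh\,\Big|\,\Fc_0\Big],\qquad\xi=\hat\rho-\E\hat\rho,\qquad U=\hat\rho-\rho. \]
Then $\rho-\pi=\xi+\E U-U$. Since each $m_v^h$ is a martingale, every realization of $U$ is an increment. In particular $|\int\phi\,dU|\le|U|$ for test functions $\phi$. The three lemmas give
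\begin{equation}\label{eq:xiU}
\E|U|\le r_H-r_0\lesssim\frac Hs,\qquad\|\xi\|^2\lesssim\frac{\beta_H}{nH^2}.
\end{equation}

First take $H=H_0$. Since $|U|\le\int|m|^2d\hat\rho\le r_H+\int|m|^2d\xi$, we have
\[ \E|U|^2\le r_H\,\E|U|+2\|\xi\|\,(\E|U|^2)^{1/2}. \]
Hence $\E|U|^2\lesssim\beta_{H_0}$, and
\begin{equation}\label{eq:conc}
\|\rho-\pi\|^2\lesssim(r_0+\eta)\eta.
\end{equation}
Lemma \ref{lem:leaf}, applied to $\delta_0\preceq\pi$, gives $r_0\lesssim M+1/n$. Also $1/n\lesssim(ns)^{-1/2}\lesssim\eta$. So \eqref{eq:split}, \eqref{eq:bil} and \eqref{eq:conc} yield $|\partial_ag-\partial_sg|\lesssim(M+\eta)\eta$. This is \eqref{eq:main1} when $\eta\le M$. When $\eta>M$, use the trivial bound $|\partial_ag-\partial_sg|\le M^2$.

For \eqref{eq:main2} we may assume $\eta\le C_0^{-3}$, since $M$ is bounded. Now take
\[ H=s\eta^{2/3}=(s/n)^{1/3}\in[H_0,1]. \]
By \eqref{eq:xiU}, the measure $\sigma=\xi+\E U$ has $\|\sigma\|\lesssim\eta^{2/3}$. We have $U=\sigma-(\rho-\pi)$, and $B(U,U)\ge0$ by Lemma \ref{lem:pos}. Using \eqref{eq:bil} and \eqref{eq:conc},
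\[ \E B(\rho-\pi,\rho-\pi)\ge2\,\E B(\sigma,\rho-\pi)-\E B(\sigma,\sigma)\ge-C\eta^{2/3}\eta^{1/2}. \]
Substituting in \eqref{eq:split} proves \eqref{eq:main2}.
\end{proof}

Integration gives the finite-size estimates.

\begin{cor}\label{cor:kl}
For $2t_0\le c\le t_1/2$ and $0<\epsilon\le c/2$,
\begin{align}
K_n(c)&\ge nf(c)-C\sqrt n,\label{eq:kllb}\\
K_n(c-\epsilon)&\le nf(c)+C\epsilon^{-1}\log^2(2c/\epsilon).\label{eq:klub}
\end{align}
In particular $|K_n(c)-nf(c)|\lesssim\sqrt n\log n$.
\end{cor}

\begin{proof}
Integrate \eqref{eq:main2} along $a+s=c$, using the Lipschitz bound for $s\le n^{-1/2}$:
\[ g(0,c)-g(c,0)\lesssim\frac1{\sqrt n}+\int_{n^{-1/2}}^c\big((s\sqrt n)^{-7/6}+(ns)^{-1/2}\big)\,ds\lesssim\frac1{\sqrt n}. \]
This is \eqref{eq:kllb}.

For \eqref{eq:klub}, put $\alpha=\epsilon/(2\log(2c/\epsilon))$ and follow the curve
\[ a(s)=c-s-\alpha\log(c/s),\qquad\epsilon/2\le s\le c. \]
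It runs from $(c-\epsilon,\epsilon/2)$ to $(0,c)$. Along it $c/2\le a+s\le c$, and $a\ge0$ by concavity. If $\partial_ag\ge\partial_sg$ then $M^2\le2\partial_ag$. So in all cases \eqref{eq:main1} gives
\[ \frac d{ds}g(a(s),s)=\partial_sg-\partial_ag+\frac\alpha s\partial_ag\ge\frac1s\Big(\alpha\,\partial_ag-C\sqrt{\partial_ag/n}\Big)\ge-\frac C{\alpha sn}. \]
Therefore
\[ g(c-\epsilon,0)\le g(c-\epsilon,\epsilon/2)\le f(c)+\frac{C\log(2c/\epsilon)}{\alpha n}. \]
For the last claim take $\epsilon=n^{-1/2}\log n$ and use $K_n'\lesssim n$.
\end{proof}

We also need the standard fact that the trivial fixed point is isolated below the Kesten--Stigum bound.

\begin{lem}\label{lem:ks}
Let $s\le t_1$, $\pi=\Psi(0,s\pi)$ and $r=\int|m|^2d\pi$. Then $r\le s\lambda^2r+C(sr)^{3/2}$.
\end{lem}

\begin{proof}
In this proof, let $(l_i)$ be a Poisson process of intensity $s\pi$. Put
\[ \ell(x)=\prod_ik(x,l_i),\qquad X=\int x\,\ell(x)\,\nu(dx),\qquad Y=\int\ell\,d\nu. \]
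Then $X/Y\in\Mc$ and $r=\E[|X|^2/Y]$. With $\Sigma=\int mm^Td\pi$ we have $\E\,\ell(x)\ell(y)=\exp(s\,x^TJ\Sigma Jy)$. Expanding the exponential gives
\[ \E|X|^2=s\tr(J\Sigma J)+O(s^2r^2),\qquad\E(Y-1)^2=O(s^2r^2). \]
Now use $|X|^2/Y\le|X|^2+C|X|\,|Y-1|$ and $\tr(J\Sigma J)\le\lambda^2r$.
\end{proof}

In the two remaining proofs, $t_0$ and $t_1$ are chosen so that Corollary \ref{cor:kl} covers the degrees in question.

\begin{proof}[Proof of Theorem \ref{thm:ub}]
The function $f$ is continuous, nonnegative and nondecreasing. Define
\[ c^*=\sup\{c:f(c)=0\}. \]
For small $s$, Lemma \ref{lem:ks} leaves $\delta_0$ as the only fixed point, so $c^*>0$.

Next, $K_n(c)$ equals the average relative entropy given the types, minus the mutual information between the types and the multigraph. The latter is at most $n\log q$. Dividing by $n$ and using Corollary \ref{cor:kl}, we get $f(c)\ge cD/2-\log q$, where
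\[ D=\sum_{x,y}p_xp_y\,k(x,y)\log k(x,y)>0. \]
Thus
\begin{equation}\label{eq:first}
c^*\le2D^{-1}\log q<\infty,
\end{equation}
and $f(c^*)=0$.

If $c>c^*$, then \eqref{eq:kllb} and Proposition \ref{prop:ot} give $W_n(c)=\Omega(n)$. The bound $O(n)$ holds for every coupling. If $c<c^*$, then \eqref{eq:klub} at $c^*$ shows that $K_n(c)$ is bounded in $n$. Proposition \ref{prop:ot} and Cauchy--Schwarz give $W_n(c)=O(\sqrt n)$.

At the threshold, put $\epsilon_j=2^{-j}c^*$. For $j\ge1$, Cauchy--Schwarz and \eqref{eq:klub} give
\[ \int_{c^*-\epsilon_{j-1}}^{c^*-\epsilon_j}\sqrt{nK_n'(a)}\,da\le\sqrt{n\epsilon_jK_n(c^*-\epsilon_j)}\lesssim j\sqrt n. \]
Sum over $j\le\lceil\log_2n\rceil$. The remaining interval has length $O(1/n)$ and the integrand is $O(n)$. Hence
\begin{equation}\label{eq:int}
\int_0^{c^*}\sqrt{nK_n'(a)}\,da\lesssim\sqrt n\log^2n,
\end{equation}
and Proposition \ref{prop:ot} completes the proof.
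\end{proof}

For the lower bound it is essential that \eqref{eq:kllb} has no logarithm. It places the finite-size transition at most $O(n^{-1/2})$ above $c^*$, within reach of the ordinary fluctuations of the number of edges.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
The upper bound follows from \eqref{eq:int}, the bound $K_n'\lesssim n$ and Proposition \ref{prop:ot}.

For the lower bound, fix $c_1$ with $c^*<c_1<\min\{2c^*,\lambda^{-2}\}$. If $c^*<s\le c_1$, then $f(s)>0$, so a maximizer $\pi$ is not $\delta_0$. By Lemma \ref{lem:ks}, $\int|m|^2d\pi$ is bounded below uniformly in such $s$. By Lemma \ref{lem:leaf} with $a=0$, so is $B(\pi,\pi)$. Then \eqref{eq:dg} and the monotonicity of $f$ give
\begin{equation}\label{eq:lin}
f(c)\gtrsim c-c^*\qquad\text{for }c^*\le c\le2c^*.
\end{equation}

Let $P_t$ be the law of the multigraph of degree $t$, and $Q_t$ its reference law. Take $t=c^*+\alpha/\sqrt n$ and $F=\log(dP_t/dQ_t)$. Under $P_t$, the mean of $F$ is at least $(\alpha/C-C)\sqrt n$, by \eqref{eq:kllb} and \eqref{eq:lin}. Its variance is at most $Cn$, by Lemma \ref{lem:poin}. We can therefore fix a large constant $\alpha$ such that the event $\mathcal A=\{F\ge\sqrt n\}$ satisfies
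\[ P_t(\mathcal A)\ge\tfrac12,\qquad Q_t(\mathcal A)\le e^{-\sqrt n}. \]
Given the types, the Poisson laws at degrees $t$ and $c^*$ have likelihood ratios with second moment at most $e^{C\alpha^2}$, in either direction. The same is true of the reference laws. By Cauchy--Schwarz,
\[ P_{c^*}(\mathcal A)\ge\tfrac14e^{-C\alpha^2},\qquad Q_{c^*}(\mathcal A)\le e^{C\alpha^2-\sqrt n/2}. \]
The data processing inequality now gives
\[ K_n(c^*)\ge P_{c^*}(\mathcal A)\log\frac1{Q_{c^*}(\mathcal A)}-\log2\gtrsim\sqrt n. \]

For $c\in[c^*,2c^*]$ we thus have both $K_n(c)\gtrsim\sqrt n$ and $K_n(c)\ge(c-c^*)n/C-C\sqrt n$. Together these give $K_n(c)\gtrsim\sqrt n+(c-c^*)n$. Proposition \ref{prop:ot} transfers this bound to $W_n(c)$.

In the five-block example, $\lambda=99/400$ and
\[ D=\frac1{500}\log\frac1{100}+\frac{499}{500}\log\frac{499}{400}>0.21. \]
So \eqref{eq:first} gives $c^*<15.4<16<\lambda^{-2}$.
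\end{proof}

\section{Concluding remarks}
A factor of $\log^2n$ separates the two bounds at $c^*$ in Theorem \ref{thm:lb}. One logarithm comes from integrating \eqref{eq:main1}, and the other from the dyadic sum behind \eqref{eq:int}. We expect the lower bound to be the truth, but have not proved this. The same models have $f(c^*)=0$ and $K_n(c^*)\gtrsim\sqrt n$, so the error $\sqrt n\log n$ in Corollary \ref{cor:kl} is sharp up to its logarithm.

The event $\mathcal A$ shows that the two Poisson models in the last proof are not contiguous at $c^*$, although they can be coupled with $o(n)$ edits. Our lower bound is produced by this failure of contiguity. It shows that the order $\sqrt n$ suggested in \cite{Hir19} is needed for some essentially equivalent block models. It makes no claim about two equal blocks with $\delta<\sqrt c$.

Finally, our constants depend on the number of blocks, the smallest entry of $k$ and its smallest nonzero eigenvalue in modulus. The proof therefore does not cover kernels with zero entries or infinite rank, and it always compares with the constant kernel. It would be interesting to know whether every essentially equivalent pair of bounded kernels can be coupled with $n^{1/2+o(1)}$ edits.

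\end{document}
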